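# The Time Needed for Consistent Dense Mapping with Sparse Landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robot maps a planar grid of $M$ cells with a sensor of bounded range. It slips with a fixed small probability at every step, and it learns its exact pose at $N$ landmarks and outside the map. Worst-case lower bounds on the mapping time are proved for every steering rule and every estimator. Let $L=\sqrt{M/(N+1)}$ be large. Estimating occupancy probabilities to a small fixed mean error takes $\exp(\Omega(L/\log L))$ steps, even with a noiseless sensor. For a binary point sensor and a landmark grid of large spacing $d$, with $\sqrt M\ge d\log d$, the optimal time is $\exp(\Theta(d+\log M))$. This order is attained by a frequentist estimator that stores one number per cell and never uses the map to localize. For deterministic maps and sensors whose contrast is below a fixed constant, exact recovery takes $L^{\Omega(\log\log L)}$ steps. In both settings, mapping in polynomial time requires $M^{1-o(1)}$ landmarks.

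## 1 Introduction

This paper asks how long a robot must travel before its dense map can be trusted. Chakravorty and Saha [1] proposed to localize against $N$ sparse landmarks and then to estimate the occupancy probabilities of $M$ cells by stochastic approximation. An update costs $O(N^2)+O(M)$. They proved convergence under ergodicity, diagonal dominance and recurrence assumptions, without a rate. Two questions remain. How sparse can the landmarks be if the map is to converge in reasonable time? And how much could be gained by keeping the full pose-map posterior and steering optimally?

We answer these questions, in the worst case over maps, for a robot that may slip at every step and whose sensor has bounded range. Let $L=\sqrt{M/(N+1)}$ be large.

* For occupancy probabilities, every strategy needs $\exp(\Omega(L/\log L))$ steps to reach a small fixed mean error. On a landmark grid of large spacing $d$, with $\sqrt M\ge d\log d$, it needs $e^{\Omega(d)}$ steps (Theorem 2).
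* On a landmark grid, a frequentist estimator with a binary point sensor reaches any fixed error in $Me^{O(d)}$ steps (Theorem 1). Joint Bayesian inference can therefore improve the logarithm of the time by at most a constant factor.
* For deterministic maps and a sensor of low but fixed contrast, exact recovery needs $L^{\Omega(\log\log L)}$ steps. Locating the obstacles to within $h$ cells still takes superpolynomial time in $L$ whenever $h=L^{o(1)}$ (Theorem 3).

In Robotics, the convergence theory of Simultaneous Localization and Mapping (SLAM) mostly concerns identifiable point features [2,3]. Classical map learning algorithms use recognizable landmarks [4] or error-free motion [5]. Active SLAM has recently been formulated as a stochastic control problem for which optimal policies exist [6]. The bounds here apply to all policies, optimal ones included. We know of no earlier superpolynomial information-theoretic lower bound for mapping under feedback control.

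The closest results concern trace reconstruction, in which a word is recovered from independent copies with random deletions. Rivkin, Valiant and Valiant [7] proved an $\exp(\Omega(\sqrt n))$ lower bound for strings of $n$ probabilities. The device of putting a smooth profile on either the even or the odd positions comes from that line of work. An OpenAI preprint [8] proved an $n^{\Omega(\log\log n)}$ bound for binary words, and a quasipolynomial upper bound is given in [9]. Our deterministic maps follow the plan of [8]: nested periodic words, signed patterns with vanishing moments, and a forced binary tree of terms whose spatial spread gives extra decay.

A trace, however, is one passive pass. A robot can turn back, stay near a feature for as long as it likes, and choose each move from its readings, so these bounds do not apply to it. The new work lies in handling feedback. We do so with a commutator estimate for the filter and with a likelihood expansion that is controlled uniformly over steering rules.

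Section 2 gives the model and the problems. Section 3 presents the frequentist estimator, Section 4 proves the lower bounds, and Section 5 draws the consequences for SLAM.

## 2 Preliminaries

### 2.1 Model

**A 1 (Environment).** Let $\Omega=\{1,\dots,n\}^2$ and $M=n^2$. A map is a function $P:\Omega\to[0,1]$, extended by zero. As in the observation model of [1], each reading is taken from a fresh realization in which the cells are independent and cell $x$ is occupied with probability $P(x)$. A map with values in $\{0,1\}$ is *deterministic*, and we identify it with its set of occupied cells.

**A 2 (Motion).** The pose starts at $s_0=(0,0)$ and obeys
$$s_t=s_{t-1}+u_t+w_t,\qquad u_t\in\{0,\pm e_1,\pm e_2\}.$$
The slips $w_t$ are independent and unobserved. Each equals $0$ with probability $1-\varepsilon$ and each unit vector with probability $\varepsilon/4$, where $0<\varepsilon\le1/10$ is fixed.

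**A 3 (Sensor).** The reading $z_t$ lies in a finite set. It is drawn from a known kernel, given the states of the cells $s_t+o$ with $o\in O=\{-r,\dots,r\}^2$. The kernel may describe occlusion, and it may be noiseless.

**A 4 (Landmarks).** A known set $\Lambda$ consists of $N$ cells of $\Omega$ and all cells outside $\Omega$. The robot is told $s_t$ whenever $s_t\in\Lambda$. We put $L=\sqrt{M/(N+1)}$. A *grid of spacing $d$* is the layout $\Lambda\cap\Omega=d\mathbb Z^2\cap\Omega$.

Let $f_\emptyset$ be the law of a reading when all cells in view are empty, and $f_o$ its law when only the cell at offset $o$ is occupied. The *contrast* $\beta\in[0,\infty]$ of the sensor is defined by
$$\beta^2=\max_{o\in O}\sum_z\frac{(f_o(z)-f_\emptyset(z))^2}{f_\emptyset(z)}.$$
A *point sensor* has $r=0$ and $z_t\in\{0,1\}$. It reads $1$ with probability $\pi_0$ on an empty cell and $\pi_1\ne\pi_0$ on an occupied cell.

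**Remark 1.** The motion does not depend on the map, as for a vehicle surveying the ground below it. A slip may occur at every step, so the robot cannot take unlimited readings while staying exactly in place. Both lower bounds use these two features.

Constants $c,C>0$ depend only on $\varepsilon$ and $r$ unless stated otherwise. Distances are in the maximum norm by default. Write $U_t=u_1+\dots+u_t$, and let $p_\tau$ be the law of a sum of $\tau$ slips. Its Fourier transform is $\hat p^{\,\tau}$, where $\hat p(\xi)=1-\varepsilon+\frac\varepsilon2(\cos\xi_1+\cos\xi_2)$. We use the standard estimates, valid for $\xi\in[-\pi,\pi]^2$ and $\tau\ge1$,
$$0<\hat p(\xi)\le e^{-c|\xi|^2},\qquad p_\tau(0)\ge c/\tau,\qquad p_\tau(v)\le C\tau^{-1}e^{-c|v|^2/\tau}.\tag{1}$$

### 2.2 Problem Formulation

A *strategy* is any rule, possibly randomized, that chooses commands from past observations and outputs a map after $T$ steps. Its memory and computation are unrestricted. The *record* of a run is the sequence of its observations.

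**Problem 1 (Map probabilities).** Find the least $T=T^*(\delta)$ for which some strategy has, on every map, expected mean error
$$\frac1M\sum_{x\in\Omega}E|\hat P(x)-P(x)|<\delta.$$
This is the error measure used in the experiments of [1].

**Problem 2 (Deterministic maps).** How many steps are needed to recover the occupied set, exactly or to within Hausdorff distance $h$?

## 3 Frequentist Mapping from a Landmark Grid

Consider a point sensor and a grid of spacing $d\ge2$. The robot localizes at a landmark and then travels by dead reckoning. We remove the bias caused by slips with signed weights, following the idea of probabilistic error cancellation [10].

The polynomial $\varepsilon\gamma^2-(1-\varepsilon)\gamma+1$ is positive at $1$ and nonpositive at $1+3\varepsilon$. Let $\gamma$ be a root in $(1,1+3\varepsilon]$, and define the following recursive procedure.

> **Move$(u)$.** With probability $1/((1-\varepsilon)\gamma)$, issue the command $u$ and return the sign $+1$. Otherwise, which has probability $\varepsilon\gamma/(1-\varepsilon)$, choose a uniform unit vector $e$, call Move$(u)$ and Move$(e)$, and return minus the product of their signs.

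A call makes fewer than $0.3$ further calls on average, so it issues $O(1)$ commands in expectation.

Let $X_u$ be the signed measure $\gamma E[\text{sign}\cdot\delta_{\text{displacement}}]$. Then $\|X_u\|_1\le\gamma$ and
$$X_u=\frac{p_1*\delta_u}{1-\varepsilon}-\frac{\varepsilon}{4(1-\varepsilon)}\sum_eX_u*X_e .$$
The point masses $\delta_u$ solve the same equations. Subtracting the two systems gives
$$\max_u\|X_u-\delta_u\|_1\le\frac{\varepsilon(\gamma+1)}{1-\varepsilon}\max_u\|X_u-\delta_u\|_1.$$
The factor is less than one, so $X_u=\delta_u$.

**Estimator E.** In sweep $j$, treat the cells row by row in alternating directions. For cell $x$, go to a nearest point of $d\mathbb Z^2$. Choose $d$ commands, zeros allowed, that lead from there to $x$, and apply Move to each. Let $\sigma$ be the product of the signs and $z$ the last reading. Update
$$\hat P_j(x)=\hat P_{j-1}(x)+\frac1j\Big(\sigma\gamma^d\,\frac{z-\pi_0}{\pi_1-\pi_0}-\hat P_{j-1}(x)\Big).\tag{2}$$
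Then command $0$ until the pose is in $\Lambda$.

**Theorem 1.** *Consider a point sensor and a grid of spacing $d\ge 2$, and put $\bar v=(1+3\varepsilon)^d/|\pi_1-\pi_0|$. For every map, a sweep of Estimator E takes at most $CMd^8$ steps in expectation, $\hat P_j\to P$ almost surely, and*
$$\Pr\big(|\hat P_j(x)-P(x)|>\delta\big)\le2e^{-j\delta^2/(2\bar v^2)}.$$
*Moreover, $T^*(\delta)\le CMd^8\bar v^2\delta^{-3}$ for $0<\delta\le1$.*

**Proof:** Since $X_u=\delta_u$, the weighted readings in (2) have mean $P(x)$. They are independent across sweeps and bounded by $\bar v$. The strong law and Hoeffding's inequality give the statements about $\hat P_j$.

Next we bound the travel time. Waiting for $\Lambda$ takes at most $Cd^4$ steps in expectation, by the quadratic bound on hitting times in a regular graph, applied to the $d\times d$ torus. To reach a given landmark from a known pose at $\ell^1$ distance $D\ge1$, issue $D$ commands along a shortest path, wait for $\Lambda$, and repeat if necessary.

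An attempt succeeds with probability at least $p_D(0)\ge c/D$. By Wald's identity, the new distance $D'$ has mean at most $\varepsilon(D+Cd^4)$. Put $V(0)=0$ and $V(D)=2D+C'd^8$ for $D\ge1$. Then
$$E[\text{duration of the attempt}+V(D')]\le V(D)-0.8D+1.2Cd^4-cC'd^8/D\le V(D)$$
if $C'$ is large. The expected travel time is therefore at most $V(D)$. After a cell has been treated, the expected distance to the next landmark needed is $O(d^4)$. Each cell thus costs $O(d^8)$ steps.

Finally, run $\lceil(4\bar v/\delta)^2\rceil$ sweeps, stop at $2/\delta$ times the bound on their expected duration, and clip the output to $[0,1]$. By Markov's inequality, the expected error is at most $\delta/4+\delta/2$. *Q.E.D.*

## 4 Limits on Consistency

### 4.1 Removing the Landmarks

We first reduce the problem to one in which the pose is known only at the two ends of a run.

Let $\Gamma$ be a rectangle of width at most $T$ that is disjoint from $\Lambda$. Let $P^\pm:\mathbb Z^2\to[0,1]$ agree at every cell visible from outside $\Gamma$. Call a deterministic steering rule *blind* if it uses the readings only. Define
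$$\Delta=\sup\sum_{z_1,\dots,z_t}\big|\Pr{}^+_y(z_1,\dots,z_t,\ s_t=y')-\Pr{}^-_y(z_1,\dots,z_t,\ s_t=y')\big|,\tag{3}$$
where $y$ is the starting pose. The supremum is over blind rules, times $t\le3T$, and cells $y,y'\notin\Gamma$.

**Proposition 1.** *Suppose two maps coincide with $P^+$ and $P^-$, respectively, within distance $r+2$ of $\Gamma$, and with each other elsewhere. For every strategy with $T$ steps, the laws of their records are within total variation distance $CT^4\Delta+Te^{-T/2}$.*

**Proof:** Condition on the random seed of the strategy, and reveal the pose whenever it is outside $\Gamma$. After time $T$, command $e_1$ until the pose is outside $\Gamma$. Cut the run into pieces at the times when the pose is revealed. There are at most $T$ pieces. By Hoeffding's inequality, each lasts at most $3T$ steps except with probability $e^{-T/2}$. Given the past, a piece is steered by a blind rule.

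Fix such a rule. Consider the states $(z_1,\dots,z_t,y)$ with $t\le3T$ and $y\notin\Gamma$. Let $F^\pm$ be the substochastic matrix that describes the passage, under $P^\pm$, to the next state of this kind. It is nilpotent. The entries of $H^\pm=(I-F^\pm)^{-1}=\sum_j(F^\pm)^j$ are probabilities of the type appearing in (3). In the row-sum norm, it follows that $\|H^+-H^-\|\le3T(12T+1)^2\Delta$. The identity
$$F^+-F^-=(I-F^-)(H^+-H^-)(I-F^+)$$
now gives $\|F^+-F^-\|\le CT^3\Delta$.

The same bound holds for the two given maps. Pieces of length one have equal laws under both, and longer pieces see only cells within distance $r+2$ of $\Gamma$. Coupling the pieces one at a time completes the proof. *Q.E.D.*

We also need rectangles without landmarks. Place $q^2$ disjoint squares of side $\lfloor n/q\rfloor$ in $\Omega$, with $q=\lceil\sqrt{2(N+1)}\rceil$. For large $L$, this shows that
$$\text{there are } N+1 \text{ disjoint landmark-free squares of side at least } L/3.\tag{4}$$

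### 4.2 Map Probabilities

**Theorem 2.** *Assume A 1–A 4. There are $c,\delta_0,L_0>0$, depending only on $\varepsilon$ and $r$, such that the following hold for every sensor.*

*(a) For every landmark layout with $L\ge L_0$, we have $T^*(\delta_0)\ge\exp(cL/\log L)$.*

*(b) For a grid of spacing $d\ge L_0$ with $n\ge d\log d$, we have $T^*(\delta_0)\ge e^{cd}$.*

Let $W$ be a large constant, chosen below, and let $\ell$ be a large integer. In this subsection a cell is written $(x,x_2)$. Define
$$a(x)=\exp\Big(-\frac1\ell\cosh\frac{x}{W\ell}\Big),\qquad P^\pm(x,x_2)=\frac12\pm\frac12(-1)^xa(x)\,1\{|x_2|\le\ell\},$$
$$\Gamma=\{|x|\le4W\ell\log\ell,\ |x_2|\le10\ell\}.$$
The entire function $a$ has three properties:

* $|a|\le1$ on the strip $|\mathrm{Im}\,x|\le W\ell$;
* $a\ge1/2$ for real $|x|\le\frac12W\ell\log\ell$;
* $a\le e^{-\ell}$ for real $|x|\ge3W\ell\log\ell$.

In particular, $|P^\pm-\frac12|\le e^{-\ell}$ within distance $7\ell$ of the complement of $\Gamma$.

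**Proposition 2.** *For these two functions, the quantity (3) satisfies $\Delta\le CTe^{-c\ell}$.*

**Proof:** *Step 1: one chain for both maps.* Enlarge the state to $(x,\sigma)$, where $\sigma=(x_2,\omega)$ and the sign $\omega$ flips whenever $x$ changes by an odd amount. Let $f(z\mid x,\sigma)$ be the law of a reading when the cell at offset $o$ is occupied with probability
$$\tfrac12+\tfrac12\,\omega(-1)^{o_1}a(x+o_1)\,1\{|x_2+o_2|\le\ell\}.$$
The quantity $\chi=\omega(-1)^x$ is conserved, and the chain with $\chi=\pm1$ is the robot in $P^\pm$.

Start at $y$ with unit mass on each value of $\omega$. Let $\mu_t$ be the resulting measure on readings and states. The sum in (3) equals
$$\sum_{z_1,\dots,z_t}\Big|\sum_\omega\chi\,\mu_t(z_1,\dots,z_t,y',\omega)\Big|.\tag{5}$$

The function $f$ is entire in $x$. For $W\ge400$ and $|\mathrm{Im}\,x|\le200\ell$, Cauchy's estimate gives $|a(x)-a(\mathrm{Re}\,x)|\le400/W$. Hence
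$$\sum_z|f(z\mid x,\sigma)|\le(1+400/W)^{|O|}\le e^{\varepsilon/80}\qquad(|\mathrm{Im}\,x|\le200\ell),\tag{6}$$
where $W$ is now fixed large enough for the second inequality.

*Step 2: a block of steps.* Consider a block of between $\ell$ and $2\ell$ steps. Fix the earlier readings and the initial value of $\sigma$. Let $b(x,v)$ be the vector of probabilities of a horizontal displacement $v$ from $x$, indexed by the readings in the block and the final $\sigma$. We measure such vectors in the $\ell^1$ norm. Put $\hat b(x,\xi)=\sum_vb(x,v)e^{-i\xi v}$ for real $\xi$.

Condition on the slips and sum over the readings from last to first. By (6), whatever the steering rule,
$$\|\hat b(x,\xi)\|\le e^{\varepsilon\ell/40}\qquad(|\mathrm{Im}\,x|\le200\ell).\tag{7}$$
We claim that, for real $x$,
$$\|\hat b(x,\xi)\|\le e^{-\varepsilon\ell/40}\qquad\text{if }|\cos\xi|\le\cos\tfrac12.\tag{8}$$

Condition on the vertical slips and on the times of the $j$ horizontal slips, whose signs are $\theta_1,\dots,\theta_j$. For given readings, the path of $\sigma$ does not depend on these signs. Let $F(\theta)$ be the vector of probabilities of the readings. It is entire in $\theta$, and (6) gives $\|F\|\le e^{\varepsilon\ell/40}$ when all $|\theta_l|\le51$.

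Up to a factor of modulus one in each entry, the conditional contribution to $\hat b$ is the average of $F(\theta)e^{-i\xi\sum\theta_l}$ over the signs. Averaging over one sign produces
$$\cos\xi\,\frac{F(1)+F(-1)}2-i\sin\xi\,\frac{F(1)-F(-1)}2 .$$
A mixed half-difference in $j'$ variables is an average of the corresponding mixed derivative over $[-1,1]^{j'}$. By Cauchy's estimate, its norm is at most $50^{-j'}e^{\varepsilon\ell/40}$. The contribution therefore has norm at most
$$(|\cos\xi|+0.02)^je^{\varepsilon\ell/40}\le0.9^je^{\varepsilon\ell/40}.$$
The number $j$ is binomial with success probability $\varepsilon/2$, so $E\,0.9^j\le e^{-\varepsilon\ell/20}$. This proves (8).

*Step 3: a smoothing operator that almost commutes with a block.* Let $\Pi$ be convolution in $x$, with $\sigma$ held fixed, by the even sequence $\varphi$ with transform
$$\hat\varphi(\xi)=\sum_{\ell/2<j\le\ell}\binom\ell j\cos^{2j}(\xi/2)\sin^{2(\ell-j)}(\xi/2).$$
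The sequence is supported on $[-\ell,\ell]$, and $|\varphi|\le1$ because $0\le\hat\varphi\le1$ on the real line.

If $|\sin(\xi/2)|\le|\cos(\xi/2)|$, bounding the complementary binomial sum term by term gives $|1-\hat\varphi|\le|\sin\xi|^\ell$. Under the reverse inequality, $|\hat\varphi|\le|\sin\xi|^\ell$. Since $\sinh0.7<0.76$, we obtain, for complex $\xi$,
$$|1-\hat\varphi|\le0.76^\ell\ \text{ on }|\xi|\le0.7,\qquad|\hat\varphi|\le0.76^\ell\ \text{ on }|\xi-\pi|\le0.7.\tag{9}$$

Let $B$ be the evolution operator of a block. It is a contraction on $\ell^1$. The kernel of $\Pi B-B\Pi$ at the starting point $x$ has Fourier transform, in the displacement,
$$\sum_h\varphi(h)e^{-i\xi h}\big[\hat b(x,\xi)-\hat b(x+h,\xi)\big].\tag{10}$$
If $|\cos\xi|\le\cos\frac12$, then (8) bounds the norm of (10) by $e^{-c\ell}$.

Otherwise $\xi$ is within $1/2$ of $0$ or $\pi$. By (7), the bracket is a power series $\sum_{j\ge1}b_jh^j$ with $\|b_j\|\le e^{\varepsilon\ell/40}(200\ell)^{-j}$. For $1\le j\le\ell$, (9) and Cauchy's estimate give
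$$\Big|\sum_h\varphi(h)h^je^{-i\xi h}\Big|=|\hat\varphi^{(j)}(\xi)|\le(5\ell)^j\,0.76^\ell.$$
For $j>\ell$, the same sum is at most $(2\ell+1)\ell^j$. Summing over $j$ again bounds (10) by $e^{-c\ell}$.

The displacement takes $O(\ell)$ values, so Fourier inversion yields
$$\|\Pi B-B\Pi\|_{\ell^1\to\ell^1}\le Ce^{-c\ell}.\tag{11}$$

*Step 4: the ends of the run.* If $t<3\ell$, every cell seen has occupancy probability within $e^{-\ell}$ of $1/2$, and the claim follows. Suppose $t\ge3\ell$. On paths from $y$ to $y'$, the same holds during the first and last $\ell$ steps. At a cost of $C\ell e^{-\ell}$, we may replace those readings by readings of the constant map $1/2$.

Given the first $\ell$ readings, $\mu_\ell$ is then proportional to the same translate of $p_\ell$ for both values of $\omega$. By (1) and (9), $|1-\hat\varphi(\xi_1)|\hat p(\xi)^\ell\le e^{-c\ell}$. The supports have $O(\ell^2)$ points, so $\|\mu_\ell-\Pi\mu_\ell\|_1\le Ce^{-c\ell}$. Split the next $t-2\ell$ steps into blocks and apply (11) to each. This gives
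$$\|\mu_{t-\ell}-\Pi\mu_{t-\ell}\|_1\le CTe^{-c\ell}.$$

Given the last $\ell$ readings, (5) pairs $\mu_{t-\ell}$ with $\omega(-1)^x$ times a translate of $p_\ell$, weighted by the probability of those readings. Replacing $\mu_{t-\ell}$ by $\Pi\mu_{t-\ell}$ amounts to convolving this test function with $\varphi$. The transform of the result has modulus $\hat\varphi(\xi_1)\hat p(\xi+\pi e_1)^\ell\le e^{-c\ell}$, by (1) and (9). The convolved test function is therefore uniformly at most $e^{-c\ell}$, and the proposition follows. *Q.E.D.*

**Proof of Theorem 2:** Replace $a$ by zero for $|x|>3W\ell\log\ell$. This changes $\Delta$ by at most $CTe^{-\ell}$, and the two functions now agree on all cells visible from outside $\Gamma$. For $T=\lfloor e^{c\ell}\rfloor$ with $c$ small, the bound in Proposition 1 is at most $1/2$.

For (a), take $\ell=\lfloor L/(100W\log L)\rfloor$. By (4), a fixed fraction of $\Omega$ can be covered by translates of $\Gamma$ whose $(r+2)$-neighbourhoods are disjoint and avoid $\Lambda$. For (b), take $\ell=\lfloor d/(100W)\rfloor$ and place the translates between the rows of landmarks. They again cover a fixed fraction, because $n\ge d\log d$.

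Put $P^+$ or $P^-$ in each translate according to independent fair signs, and put $1/2$ in the rest of $\Omega$. On a fixed fraction of each translate, the two choices differ by at least $1/2$. Given all the other signs, the laws of the two records are within total variation distance $1/2$. The expected error at each such cell is therefore at least $1/8$. Averaging over the cells shows that some choice of signs has mean error at least a constant $\delta_0>0$. *Q.E.D.*

### 4.3 Deterministic Maps

The maps above have smoothly varying probabilities, and their ambiguity is a local shift by one cell. The next result uses static obstacles and allows a much larger ambiguity.

**Theorem 3.** *Assume A 1–A 4. There are $\beta_0,c,\rho_0>0$, depending only on $\varepsilon$ and $r$, with the following property. Let the sensor have contrast $\beta\le\beta_0$. Let $h\ge1$ satisfy $\rho:=\log L/\log(2h)\ge\rho_0$. Then every landmark layout admits two deterministic maps, at Hausdorff distance greater than $2h$, whose records are within total variation distance $1/L$ under every strategy with at most $L^{c\log\rho}$ steps.*

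On one of these maps, any such strategy errs by more than $h$ with probability at least $(1-1/L)/2$. Taking $h=1$ gives the bound $L^{\Omega(\log\log L)}$ for exact recovery.

**The maps.** Put
$$k=\lfloor\tfrac12\log_2\rho\rfloor,\quad J=\lfloor L^{2^{-k}/100}\rfloor,\quad m=J^2,\quad K=J^6,\quad\lambda=J^{20},\quad T=\lfloor L^{k/10^4}\rfloor .$$
We take $\rho_0$ large throughout, which makes $k$ and $L$ large. Since $2^k\le\sqrt\rho\le\sqrt{\log_2L}$,
$$\log T\le\sqrt J,\qquad L^{1/6}\le\lambda^{2^k}\le L^{1/5},\qquad\lambda>2h,\qquad T\ge L.\tag{12}$$

There are distinct sets $S,S'\subseteq\{1,\dots,K\}$ with
$$\sum_{a\in S}a^j=\sum_{a\in S'}a^j\qquad(0\le j<m).\tag{13}$$
This is the classical pigeonhole argument: there are $2^K$ subsets, and at most $(K+1)^{m^2}<2^K$ vectors of power sums.

We define binary words $A_i,B_i$ of length $n_i$, starting from $n_0=\lambda$. The word $A_0$ is all zeros, and $B_0$ has a single one, in its first position. A word of level $i+1$ consists of $K$ central *slots* of length $n_i$, with $\lambda n_i$ copies of $A_i$ on each side. In $A_{i+1}$, the slots indexed by $S$ hold $B_i$ and the other slots hold $A_i$. The word $B_{i+1}$ uses $S'$ in place of $S$. Thus $n_i^2\le n_{i+1}\le3\lambda n_i^2$, which gives
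$$n_i\ge\lambda^{2^i},\qquad n_k\le(3\lambda^2)^{2^k}\le L^{3/5}.$$

Let $\Gamma$ be a landmark-free square of side $\lfloor L/3\rfloor$, as provided by (4). Write $A_k$ or $B_k$ along a row at its centre, and leave all other cells empty. The occupied cells lie in a set $X$ of points spaced $\lambda$ apart. The two maps are distinct and nonempty, so their Hausdorff distance is at least $\lambda$. A *level-$i$ block* is one of the consecutive intervals of length $n_i$ that make up the word.

**The likelihood expansion.** Fix a blind rule, cells $y,y'\notin\Gamma$, and a final time $t_*\le3T$. From now on, $E$ denotes expectation when the readings are independent with law $f_\emptyset$, and $\mathcal F_t$ is generated by the first $t$ readings. The sum $U_t$ is $\mathcal F_{t-1}$-measurable. The variables
$$\zeta_t(o)=f_o(z_t)/f_\emptyset(z_t)-1$$
have mean zero and variance at most $\beta^2$.

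For $Q\subseteq X$, put
$$H(Q)=\Pr{}_y^Q(z_1,\dots,z_{t_*},\ s_{t_*}=y')\Big/\prod_tf_\emptyset(z_t).$$
The sum in (3) is $E|H(A_k)-H(B_k)|$. At most one occupied cell is ever in view, so the likelihood ratio of reading $t$ is
$$1+\sum_{x\in Q}\sum_o\zeta_t(o)1\{s_t=x-o\}.$$
We expand the product of these ratios and average over the slips, in the manner of the partition function of a directed polymer [11]. Each term is a sequence of visits to cells of $Q$, joined by transition probabilities called *legs*.

A *field* $\psi$ is a sequence of $\mathcal F_{t-1}$-measurable vectors $\psi_t\in\mathbb R^{X\times O}$, for $t\le 3T$. For $q\in\{2,\infty\}$, set $\|\psi\|_q=\max_t(E\|\psi_t\|_q^2)^{1/2}$. The legs whose durations lie in a set $I$ act on fields by
$$(G_I\psi)_t(x,o)=\sum_{t':\,t-t'\in I}\ \sum_{x',o'}p_{t-t'}(x-o-x'+o'-U_t+U_{t'})\,\zeta_{t'}(o')\,\psi_{t'}(x',o').\tag{14}$$
With $\kappa=2r+2$, a leg of duration $\tau$ can only join cells at distance at most $\kappa\tau$.

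Put $\tau_0=\lfloor\lambda/(2\kappa)\rfloor$. A leg of duration at most $\tau_0$ returns to the same cell of $X$. We group maximal runs of such legs into *stops*, described by
$$R=\sum_{j\ge0}G_{[1,\tau_0]}^j,\qquad(R\psi)_t(x,\cdot)=\sum_{t'\le t}R(t',t)\,\psi_{t'}(x,\cdot).$$
The matrices $R(t',t)$ do not depend on $x$.

Write $G=G_{(\tau_0,\infty)}$, and let $1_Q$ denote restriction of a field to $Q$. Then $H=\sum_{j\ge0}H_j$, where $H_0$ does not depend on $Q$ and
$$H_j(Q)=\mathcal L\,R\,1_Q\,(GR\,1_Q)^{j-1}\psi^0\qquad(j\ge1).\tag{15}$$
Here $\psi^0_t(x,o)=p_t(x-o-y-U_t)$ is the initial leg, and $\mathcal L$ is the final leg to $y'$ at time $t_*$. Bounding probabilities by one, and taking $\beta_0\le1$, gives $\|\psi^0\|_\infty\le1$ and $E|\mathcal L\psi|\le CT^2\|\psi\|_\infty$.

**Proposition 3.** *If $\beta_0$ is small enough, then for $q\in\{2,\infty\}$ and $I\subseteq(\tau_0,\infty)$,*
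$$E\big[|R(t',t)|^2\mid\mathcal F_{t'-1}\big]\le C,\qquad\|R\|_{q\to q}\le C\lambda^{1/3},\qquad\|G_IR\|_{q\to q}\le\tfrac12.$$
*If also $I\subseteq[\tau_1,\infty)$, then $\|G_IR\|_{2\to\infty}\le\frac12\tau_1^{-1/12}$.*

**Proof:** We use the following inequality [12]. For $p\ge2$ and martingale differences $D_j$ with values in $L^p$,
$$E\Big\|\sum_jD_j\Big\|^2\le(p-1)\sum_jE\|D_j\|^2.\tag{16}$$
It also holds in $\ell^p(\ell^2)$, which embeds isometrically in $L^p$ by means of Gaussian variables.

The terms of (14) are not martingale differences, because $U_t$ depends on readings later than $t'$. They become martingale differences when $U_t$ is replaced by a free parameter $u$. We bound the value at $u=U_t$ by a norm over all $u$.

For short legs, use the $\ell^4(\mathbb Z^2)$ norm in $u$. By (1), $\|p_\tau\|_4^2\le C\tau^{-3/2}$. For a field supported on one cell, (16) therefore gives
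$$E|(G_{[1,\tau_0]}\psi)_t|^2\le\sum_{t'}\nu(t-t')E|\psi_{t'}|^2,\qquad\nu(\tau)=C\beta^2\tau^{-3/2}1\{1\le\tau\le\tau_0\}.$$
This also holds conditionally on the readings taken before the field first becomes nonzero. Choose $\beta_0$, independently of $\tau_0$, so that $\sum_\tau(1+\tau)^{1/3}\nu(\tau)\le1/4$.

The $j$th term of $R(t',t'+\tau)$ has conditional second moment at most $C\nu^{*j}(\tau)$, and it vanishes for $\tau>j\tau_0$. The weight $(1+\tau)^{1/3}$ is submultiplicative, so the Cauchy–Schwarz inequality gives
$$\sum_\tau\nu^{*j}(\tau)^{1/2}\le2^{-j}\Big(\sum_{0\le\tau\le j\tau_0}(1+\tau)^{-1/3}\Big)^{1/2}\le C2^{-j}(1+j\tau_0)^{1/3}.$$
Summing over $j$ and using Minkowski's inequality proves the two bounds on $R$.

For long legs, (1) and the spacing of $X$ give
$$\sup_v\sum_{x\in X}p_\tau(x-v)\le\alpha(\tau):=C(\tau^{-1}+\lambda^{-1}\tau^{-1/2}).$$
Uniformly in the commands, the matrix of a leg of duration $\tau$ thus has norm at most $C\alpha(\tau)$ on $\ell^2$ and on $\ell^\infty$. Its norm from $\ell^2$ to $\ell^\infty$ is at most $C(\alpha(\tau)/\tau)^{1/2}$.

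The triples $(u,x,o)$ number at most $T^C$. With $p=\log T$, a maximum over any of these indices is within a constant factor of the $\ell^p$ norm. Hence (16) and (12) give
$$\|G_I\|_{q\to q}^2\le C\log T\sum_{\tau\in I,\ \tau\le3T}\alpha(\tau)^2\le C\lambda^{-1}\log T,$$
$$\|G_I\|_{2\to\infty}^2\le C\log T\sum_{\tau\in I}\frac{\alpha(\tau)}\tau\le C\lambda^{-5/6}\tau_1^{-1/6}\log T.$$
Take square roots, multiply by $\|R\|\le C\lambda^{1/3}$, and use $\log T\le\lambda^{1/40}$. *Q.E.D.*

It follows that $E|H_j|\le T^32^{-j}$ for $j\ge1$. We may therefore work with $\bar H=H_1+\dots+H_J$, at a cost of $T^32^{-J}$ for each map.

Call $Y\subseteq X$ a *tree set* if it is obtained as follows. Start with the whole word, replace each chosen block by two of its slots, continue down to level zero, and take the first cell of each final block. Thus $|Y|=2^k$. For $Q\subseteq X\setminus Y$, put
$$\partial_Y\bar H(Q)=\sum_{Y'\subseteq Y}(-1)^{|Y\setminus Y'|}\bar H(Q\cup Y').$$

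**Proposition 4.** *For every tree set $Y$ and every $Q\subseteq X\setminus Y$, we have $E|\partial_Y\bar H(Q)|\le T^{-26}$.*

**Proof:** By inclusion–exclusion, $\partial_Y\bar H(Q)$ consists of those terms of $\bar H(Q\cup Y)$ that stop at every cell of $Y$. Fix the number of stops and the index of the first stop at each cell of $Y$. There are at most $J^{2^k+1}$ choices. Each factor $1_Q$ in (15) then becomes restriction to a fixed set, and that set is a single cell at the first stops.

Suppose two consecutive first stops are at distance $D$. Some leg between them lasts at least $D/(\kappa J)$. Fix the first such leg for every consecutive pair, which gives at most $J^{2^k}$ further choices.

On a single cell, the $2$-norm is at most $|O|^{1/2}$ times the $\infty$-norm. We apply Proposition 3 in the $2$-norm up to the chosen leg, from $2$ to $\infty$ on that leg, and in the $\infty$-norm after it. This gives
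$$E|\partial_Y\bar H(Q)|\le T^3(CJ^4)^{2^k}\max\prod D^{-1/12},\tag{17}$$
where the maximum is over orderings of $Y$ and the product is over consecutive pairs.

For $1\le i<k$, the set $Y$ meets $2^{k-i}$ level-$i$ blocks. In any ordering, at least $2^{k-i}-1\ge2^{k-i-1}$ consecutive pairs lie in different level-$i$ blocks. The cells of $Y$ lie in central slots, so each such pair has $D\ge\lambda n_{i-1}^2\ge\lambda^{2^i}$. Consequently,
$$\sum\log_\lambda D\ge\sum_{i=1}^{k-1}2^{i-1}\,2^{k-i-1}=(k-1)2^{k-2}.$$
By (12), the product in (17) is at most $L^{-(k-1)/288}\le T^{-30}$. Also $(CJ^4)^{2^k}\le\lambda^{2^k}\le T$. *Q.E.D.*

**Proposition 5.** *Fix a level-$(i+1)$ block and any subset of $X$ outside it. Let $Q^a$ be obtained by filling the block with copies of $A_i$, except for $B_i$ in slot $a$. Then*
$$E\Big|\sum_{a\in S}\bar H(Q^a)-\sum_{a\in S'}\bar H(Q^a)\Big|\le2^{-J}.$$

**Proof:** Fix the number $j\le J$ of stops, and the times and offsets of arrival and departure at each stop. There are at most $(CT^2)^J$ choices. The corresponding term is a product of two factors. The first does not depend on $Q$ and has expected modulus at most $C^J$, by Proposition 3. The second is
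$$\Phi(Q)=\sum_{x_1,\dots,x_j\in Q}\ \prod_{l=0}^jp_{t_l}(x_{l+1}-x_l-v_l),\qquad x_0=y,\quad x_{j+1}=y'.$$
Here the $t_l$ are the durations of the legs, and the vectors $v_l$ do not depend on $Q$. We bound the signed sum of the $\Phi(Q^a)$ for each fixed sequence of readings.

Call a leg *slow* if $t_l\ge J^{15}n_i^2$. Cut the sequence $x_0,\dots,x_{j+1}$ into clusters at the slow legs. In a nonzero term, each cluster has diameter at most $\kappa(J+1)J^{15}n_i^2\le\lambda n_i^2$. A cluster that meets a slot therefore stays inside the block. A cluster containing $y$ or $y'$ does not meet the word at all.

Let $Q^\emptyset$ have $A_i$ in every slot. Inside the block it is periodic with period $n_i$. Hence, for each cluster $\mathcal C$ containing neither end point,
$$\prod_{l\in\mathcal C}1_{Q^a}(x_l)=\prod_{l\in\mathcal C}1_{Q^\emptyset}(x_l)+g_{\mathcal C}\big((x_l-an_ie_1)_{l\in\mathcal C}\big).$$
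The function $g_{\mathcal C}$ does not depend on $a$, satisfies $|g_{\mathcal C}|\le1$, and is supported on at most $T^{|\mathcal C|}$ configurations of the permitted diameter.

Expand the product over the clusters. In each term, translate by $an_ie_1$ the summation variables of every cluster that carries a factor $g_{\mathcal C}$. Legs inside clusters are unchanged. Thus $\Phi(Q^a)$ is a sum of at most $(2T)^J$ terms, each a constant of modulus at most one times a function
$$\phi(a)=\prod_{l\text{ slow}}p_{t_l}(v_l'+\eta_l\,an_ie_1),\qquad\eta_l\in\{0,\pm1\}.$$

Fourier inversion extends $w\mapsto p_t(v+we_1)$ to an entire function. By (1), its modulus is at most $e^{C|w|^2/t}$. On the complex disc $|a|\le2K$, we therefore have
$$|\phi(a)|\le\exp\big(C(J+1)J^{12}/J^{15}\big)\le2.$$
So on $[1,K]$, the function $\phi$ is within $4\cdot2^{-m}$ of its Taylor polynomial of degree $m-1$. By (13), this polynomial cancels between $S$ and $S'$. The total is at most $J(CT^3)^J\cdot8K\,2^{-m}$. This is at most $2^{-J}$, since $m=J^2$ and $\log T\le\sqrt J$. *Q.E.D.*

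**Proof of Theorem 3:** For a level-$i$ block, consider the operator that takes the value of a function with $B_i$ in that block and subtracts its value with $A_i$ there.

Fix a level-$(i+1)$ block, and write $D_a$ for this operator on slot $a$. Let $F(S)$ be the value of a function when exactly the slots in $S$ hold $B_i$. Telescoping twice gives
$$F(S)=F(\emptyset)+\sum_{a\in S}\big[F(\{a\})-F(\emptyset)\big]+\sum_{\substack{a,a'\in S\\ a<a'}}D_aD_{a'}F(S\cap[1,a)).$$
Subtract the corresponding identity for $S'$. Since $|S|=|S'|$, the terms $F(\emptyset)$ cancel. A difference at level $i+1$ is thus a signed sum of a first-order expression, of the form in Proposition 5, and at most $K^2$ products of two differences at level $i$.

Apply this decomposition to $\bar H(B_k)-\bar H(A_k)$, one block at a time, until only level-zero differences remain. Each branch takes $2^k-1$ steps. We are left with at most $K^{2\cdot2^k}\le T$ terms $\pm\partial_Y\bar H(Q)$, in which $Y$ is a tree set. After the pending differences on other blocks are written out, the first-order expressions number at most $2^k(2K^2)^{2^k}\le T$.

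Propositions 4 and 5 now give
$$\Delta\le T\cdot T^{-26}+T2^{-J}+2T^32^{-J}\le2T^{-25}.$$
By Proposition 1, the two records are within total variation distance $1/L$. Finally, $T\ge L^{c\log\rho}$ by the choice of $k$. *Q.E.D.*

## 5 Application: Simultaneous Localization and Mapping (SLAM)

We first compare the "first localize, then map" principle of [1] with the best possible strategy.

**Corollary 1.** *Fix a point sensor and $0<\delta\le\min(\delta_0,1/4)$. For a grid of spacing $d\ge L_0$ with $n\ge d\log d$,*
$$\log T^*(\delta)=\Theta(d+\log M),$$
*with constants depending on $\varepsilon$, $\delta$ and the sensor. Estimator E attains this order.*

**Proof:** Theorem 1 gives the upper bound, and Theorem 2 gives $T^*(\delta)\ge e^{cd}$. Also $T^*(\delta)\ge M/2$. Indeed, a shorter run leaves half the cells of a uniformly random deterministic map unread, and so has mean error at least $1/4$. *Q.E.D.*

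In this setting, polynomial-time mapping is possible exactly when $d=O(\log M)$. Estimator E keeps no correlations between cells, and keeping them cannot change this criterion. For general layouts, the lower bounds give the following.

**Corollary 2.** *Fix $\varepsilon$ and the sensor, and suppose the number of steps is bounded by a polynomial in $M$. For large $M$:*

*(a) Expected mean error below $\delta_0$ on every map requires $N=\Omega\big(M/(\log M\log\log M)^2\big)$.*

*(b) If $\beta\le\beta_0$, exact recovery of every deterministic map with probability at least $2/3$ requires $N\ge M^{1-O(1/\log\log M)}$.*

**Proof:** Theorem 2 forces $L=O(\log M\log\log M)$ in case (a). Theorem 3, with $h=1$, forces $\log L=O(\log M/\log\log M)$ in case (b). Now use $N+1=M/L^2$. *Q.E.D.*

The hybrid update of [1] has cost linear in $M$ when $N=O(\sqrt M)$. With that many landmarks, Theorem 2 shows that, in the present model, some maps need $\exp(\Omega(M^{1/4}/\log M))$ steps. This is compatible with almost sure convergence, which carries no time bound. It shows that the delay comes from the observations themselves, so no change of estimator can remove it.

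## 6 Conclusion

For a robot that slips at every step and senses at bounded range, landmark spacing controls the worst-case time needed for dense mapping. For occupancy probabilities, that time is at least exponential in $L/\log L$. With a point sensor and the landmark grids of Corollary 1, a frequentist estimator attains the optimal order of the exponent. With sparse landmarks and a low-contrast sensor, even static binary maps cannot be recovered in polynomial time by any steering rule.

These are worst-case statements, and typical maps may be much easier. Three questions are left open here: whether the factor $\log L$ in Theorem 2(a) can be removed, what the exact growth rate is for deterministic maps, and how large the contrast in Theorem 3 can be.

## References

[1] S. Chakravorty and R. Saha, "A frequentist approach to mapping under uncertainty."

[2] M. W. M. G. Dissanayake, P. Newman, S. Clark, H. F. Durrant-Whyte, and M. Csorba, "A solution to the simultaneous localization and map building (SLAM) problem," *IEEE Trans. Robotics and Automation*, vol. 17, pp. 229–241, 2001.

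[3] A. I. Mourikis and S. I. Roumeliotis, "Analytical characterization of the accuracy of SLAM without absolute orientation measurements," in *Robotics: Science and Systems*, 2006.

[4] K. Basye, T. Dean, and J. S. Vitter, "Coping with uncertainty in map learning," in *Proc. IJCAI*, 1989.

[5] T. Dean, D. Angluin, K. Basye, S. Engelson, L. Kaelbling, E. Kokkevis, and O. Maron, "Inferring finite automata with stochastic output functions and an application to map learning," *Machine Learning*, vol. 18, pp. 81–108, 1995.

[6] I. Gusija, F. Alajaji, and S. Yüksel, "SLAM as a stochastic control problem with partial information: Optimal solutions and rigorous approximations," arXiv:2604.21693, 2026.

[7] J. Rivkin, G. Valiant, and P. Valiant, "A generalized trace reconstruction problem: Recovering a string of probabilities," in *Proc. ACM STOC*, 2025.

[8] OpenAI, "Quantitative lower bounds for trace reconstruction," preprint, github.com/openai/math, 2026.

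[9] A. Burudgunte, P. Valiant, and H. Wang, "Quasipolynomial trace reconstruction," arXiv:2607.04073, 2026.

[10] K. Temme, S. Bravyi, and J. M. Gambetta, "Error mitigation for short-depth quantum circuits," *Physical Review Letters*, vol. 119, 180509, 2017.

[11] E. Bolthausen, "A note on the diffusion of directed polymers in a random environment," *Communications in Mathematical Physics*, vol. 123, pp. 529–534, 1989.

[12] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Annals of Probability*, vol. 22, pp. 1679–1706, 1994.
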